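# A Short Convergence Proof for the Inertia-Free Filter Line-Search Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Chiang and Zavala for the inertia-free filter line-search algorithm. For a fixed barrier parameter, the theorem states that the constraint violation tends to zero and that the tangential steps tend to zero along a subsequence. We work under its hypotheses: smooth and bounded problem data, uniformly invertible augmented matrices, a curvature test, and a restoration phase that succeeds and is not forced near feasibility. We make explicit that function values must also be bounded at restoration iterates, since the statement is otherwise false. The original proof runs through the ten lemmas of Wächter and Biegler. Ours uses three elementary lemmas and does not distinguish between finitely and infinitely many filter updates.

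**Keywords** filter line-search · global convergence · inertia · nonlinear programming · nonconvex

## 1 Introduction

Filter methods, introduced by Fletcher and Leyffer [2], accept a trial point when it improves either the objective or the constraint violation relative to a list of earlier iterates. Wächter and Biegler [7] proved global convergence of a line-search version whose Hessians are uniformly positive definite on the null space of the constraint Jacobian. Chiang and Zavala [1] replaced this requirement by a curvature test on the computed step, which removes the need for inertia information. They prove their main result [1, Theorem 2] by establishing a new descent lemma and checking that the rest of the analysis in [7] still applies. A complete proof therefore includes that long analysis, which remains the template for recent work [8].

Other arguments are available when the acceptance rule is changed. For a slanting filter, all accumulation points are feasible regardless of how steps are computed [4]. For a funnel, feasibility has a short proof because the algorithm maintains a decreasing bound on the violation [5]. Gonzaga, Karas, and Vanti [3] and Ribeiro, Karas, and Gonzaga [6] obtain stationarity from a lower bound on the objective decrease in terms of a *filter slack*, with a different rule for updating the filter. These results do not apply directly to the algorithm of [1].

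In this work, we prove the theorem of [1] directly, for the same algorithm and parameter ranges. We keep its assumptions (RG), with the boundedness of function values stated for all iterates. The proof rests on two observations.

The first is that a late iterate whose violation is close to the limit superior cannot have passed any recent filter entry by reducing the violation. It must therefore have a lower objective value than all of its recent predecessors. This gives feasibility in one paragraph, and we are not aware of an earlier use of this argument.

The second is that, at a nearly feasible iterate with a definite descent direction, the accepted stepsize is at least a fixed multiple of the filter slack. The slack and its use to reach a contradiction come from [3,6], and the bracketing of the stepsize comes from [7, Lemma 10]. Combining the two gives one estimate that replaces the separate cases of [7]. The estimates on the step itself are those of [1,7], and we reprove them.

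Section 2 states the algorithm, and Section 3 outlines the existing proof for comparison. Section 4 contains the new proof. Section 5 concludes.

## 2 Filter Line-Search Framework

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. For a fixed $\mu>0$, consider the barrier problem

$$\min_{x>0}\ \varphi(x):=f(x)-\mu\sum_{j=1}^n\ln x^{(j)}\quad\text{s.t.}\quad c(x)=0. \tag{1}$$

A point $x$ is *stationary* if $c(x)=0$ and $\nabla\varphi(x)+\nabla c(x)\lambda=0$ for some $\lambda$. The constraint violation is $\theta(x):=\|c(x)\|$, in the Euclidean norm. We write $\theta_k,\varphi_k,c_k,g_k,J_k$ for the values of $\theta,\varphi,c,\nabla\varphi,\nabla c^T$ at $x_k$, and $W_k$ for the Hessian matrix after any regularization.

The step is $d_k:=n_k+t_k$, where

$$M_k:=\begin{bmatrix}W_k&J_k^T\\J_k&0\end{bmatrix},\qquad M_k\begin{bmatrix}n_k\\ \cdot\end{bmatrix}=-\begin{bmatrix}0\\c_k\end{bmatrix},\qquad M_k\begin{bmatrix}t_k\\ \lambda_k^+\end{bmatrix}=-\begin{bmatrix}g_k+W_kn_k\\0\end{bmatrix}. \tag{2}$$

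It follows that

$$W_kd_k+J_k^T\lambda_k^+=-g_k,\qquad J_kd_k=-c_k. \tag{3}$$

We define the criticality measure $\Psi_k:=\|t_k\|$ and the rate of descent $D_k:=-g_k^Td_k$. The linear model of [1] is then $m_k(\alpha)=-\alpha D_k$.

The filter starts as $\mathcal F_0:=\{(\theta,\varphi):\theta\ge\theta^{max}\}$, where $\theta^{max}\in(\theta_0,\infty]$. To *augment* it at iteration $k$ means to set

$$\mathcal F_{k+1}:=\mathcal F_k\cup\{(\theta,\varphi):\ \theta\ge(1-\gamma_\theta)\theta_k,\ \ \varphi\ge\varphi_k-\gamma_\varphi\theta_k\}. \tag{4}$$

The parameters satisfy $\gamma_\theta,\gamma_\varphi,\eta_\varphi,\tau\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\kappa_\theta>0$, $s_\theta>1$, $s_\varphi\ge1$, and $0<\tau_1\le\tau_2<1$. Four conditions are tested at a trial point $x=x_k+\alpha d_k$.

- *Filter Condition FC:* $(\theta(x),\varphi(x))\notin\mathcal F_k$.
- *Switching Condition SC:* $D_k>0$ and $\alpha D_k^{s_\varphi}>\kappa_\theta\theta_k^{s_\theta}$.
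- *Armijo Condition AC:* $\varphi(x)\le\varphi_k-\eta_\varphi\alpha D_k$.
- *Sufficient Decrease Condition SDC:* $\theta(x)\le(1-\gamma_\theta)\theta_k$ or $\varphi(x)\le\varphi_k-\gamma_\varphi\theta_k$.

As in [1], the largest stepsize is given by the fraction-to-the-boundary rule and the smallest by the rule of [7]:

$$\alpha_k^{max}:=\max\{\alpha\in(0,1]:x_k+\alpha d_k\ge(1-\tau)x_k\},$$

$$\alpha_k^{min}:=\gamma_\alpha\begin{cases}\min\{\gamma_\theta,\ \gamma_\varphi\theta_k/D_k,\ \kappa_\theta\theta_k^{s_\theta}/D_k^{s_\varphi}\}&\text{if }D_k>0,\\ \gamma_\theta&\text{otherwise.}\end{cases}$$

In particular, *every stepsize that satisfies SC exceeds $\alpha_k^{min}$.*

FILTER LINE-SEARCH ALGORITHM (iteration $k$)

1. **Termination.** If $x_k$ is stationary, stop.
2. **Step.** Solve (2) and set $\alpha\leftarrow\alpha_k^{max}$. If no step can be computed, go to Step 5.
3. **Backtracking.** If $\alpha\le\alpha_k^{min}$, go to Step 5. Accept $\alpha$ if FC, SC, and AC hold, or if FC and SDC hold while SC fails. Otherwise, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and repeat this step.
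4. **Update.** Set $\alpha_k:=\alpha$ and $x_{k+1}:=x_k+\alpha_kd_k$. Keep the filter if SC holds, and augment it otherwise. The iteration ends.
5. **Restoration.** Find a point $x_{k+1}$ that satisfies FC and SDC, and augment the filter.

An iteration that accepts a stepsize satisfying SC is an *f-iteration*. All other iterations augment the filter, and we denote the set of their indices by $\mathcal A$. The acceptance rules imply that, for $j\in\mathcal A$ and $l>j$,

$$\theta_l\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\varphi_l\le\varphi_j-\gamma_\varphi\theta_j. \tag{5}$$

For $l=j+1$ this is SDC, and for $l>j+1$ it follows from FC and (4).

In [1], $\mathcal R_{inc}$ denotes the set of all iterations that call restoration. In [7], it contains only those that call it without a line search, here from Step 2. Our proof is valid with either definition.

## 3 Existing Analysis

The argument in [1] begins with an explicit inverse of $M_k$ in terms of a null-space basis, derives a descent lemma, and then follows the ten lemmas and two theorems of [7].

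Feasibility is proved there in three stages. The first treats runs with finitely many augmentations. The second shows that $\theta_k\to0$ along $\mathcal A$. The third handles the blocks of f-iterations between augmentations by extracting further subsequences.

Stationarity is also proved by cases. A lower bound on the stepsize, depending on the final filter, settles the case in which $\mathcal A$ is finite. A second bound, proportional to $\theta_k$, shows that augmentation eventually stops along nonstationary subsequences, with a separate argument for $\theta_k=0$.

Below, Lemma 2 replaces the three feasibility stages, and Lemma 3 replaces both stepsize bounds. No result of [1] or [7] is used.

## 4 Direct Analysis

As in [1,7], we consider a run that does not stop in Step 1 and in which restoration always returns a point. We recall the hypotheses of [1], with their original labels.

**Assumptions (RG)**

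- **(RG1)** The segments $[x_k,x_k+d_k]$, $k\notin\mathcal R_{inc}$, lie in an open set $\Omega$ on which $\varphi$ and $c$ are twice differentiable, with bounded values and bounded first and second derivatives.
- **(RG2)** $\|W_k\|$ is bounded over $k\notin\mathcal R_{inc}$.
- **(RG3)** Over $k\notin\mathcal R_{inc}$, the matrices $M_k$ have uniformly bounded inverses, and for a constant $\alpha_t>0$,
$$t_k^TW_kt_k+\max\{t_k^TW_kn_k-g_k^Tn_k,\,0\}\ge\alpha_t\|t_k\|^2. \tag{6}$$
- **(RG4)** The smallest singular value of $J_k$ is bounded away from zero over $k\notin\mathcal R_{inc}$.
- **(RG5)** For some $\theta_{inc}>0$, no iteration with $\theta_k\le\theta_{inc}$ belongs to $\mathcal R_{inc}$.

The proof in [1] takes the bounds in (RG1) to apply at every iterate, including those with $k\in\mathcal R_{inc}$. We state what is needed separately:

- **(B)** The sequences $\{\theta_k\}$ and $\{\varphi_k\}$ are bounded.

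The first remark after Theorem 1 shows that (B) excludes no run for which the theorem is true. We begin with the estimates on the step.

**Lemma 1** *Let (RG) hold. There is a constant $C>0$ such that, for all $k\notin\mathcal R_{inc}$ and $\alpha\in(0,1]$,*

$$\alpha_t\Psi_k^2-C\theta_k\le D_k\le C, \tag{7a}$$

$$\varphi(x_k+\alpha d_k)\le\varphi_k-\alpha D_k+C\alpha^2, \tag{7b}$$

$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+C\alpha^2. \tag{7c}$$

*Moreover, $\alpha_k^{max}\ge\tau$ for these $k$.*

**Proof:** By (2) and (RG1)–(RG3), $\|n_k\|=O(\theta_k)$, and $t_k$, $\lambda_k^+$, $d_k$, and $D_k$ are bounded. Taylor's theorem and $J_kd_k=-c_k$ then give (7b) and (7c).

Put $b_k:=t_k^TW_kn_k-g_k^Tn_k$, so that $|b_k|=O(\theta_k)$. We multiply the first block row of the last system in (2) by $t_k^T$ and use $J_kt_k=0$. Together with (6), this gives

$$D_k=t_k^TW_kt_k+b_k\ge\alpha_t\Psi_k^2-|b_k|,$$

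which proves (7a).

Finally, $x_k+d_k>0$ because $\varphi$ is defined on $\Omega$. Hence $x_k+\tau d_k=(1-\tau)x_k+\tau(x_k+d_k)\ge(1-\tau)x_k$. □

We next prove feasibility. The only estimate needed from Lemma 1 is $D_k\le C$.

**Lemma 2** *Let (RG) and (B) hold. Then $\theta_k\to0$.*

**Proof:** Define the increasing function $\rho(\theta):=\min\{\gamma_\varphi\theta,\ \eta_\varphi\kappa_\theta C^{1-s_\varphi}\theta^{s_\theta}\}$. At an f-iteration $j$, AC, the bound $0<D_j\le C$, and SC give

$$\varphi_j-\varphi_{j+1}\ge\eta_\varphi\alpha_jD_j\ge\eta_\varphi C^{1-s_\varphi}\alpha_jD_j^{s_\varphi}\ge\rho(\theta_j). \tag{8}$$

Suppose that $L:=\limsup_k\theta_k>0$. Since $L$ is finite, we can choose $\epsilon$ with $(1-\gamma_\theta)L<\epsilon<L$, and then $K$ with $(1-\gamma_\theta)\theta_j<\epsilon$ for all $j\ge K$. We claim that every $l>K$ with $\theta_l\ge\epsilon$ satisfies

$$\varphi_l\le\varphi_j-\rho(\theta_j)\qquad\text{for }K\le j<l. \tag{9}$$

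We use downward induction on $j$. If $j\in\mathcal A$, the first alternative in (5) fails, and the second gives (9). If $j$ is an f-iteration, then $\varphi_l\le\varphi_{j+1}$, either because $l=j+1$ or by the induction hypothesis, and (8) gives (9).

Infinitely many indices $l>K$ have $\theta_l\ge\epsilon$. By (9), the objective falls by at least $\rho(\epsilon)>0$ from each of them to the next. This contradicts (B). □

To bound the stepsize from below, we use a version of the filter slack of [3]:

$$h_k:=\min\Big(\{1,\theta^{max}\}\cup\{(1-\gamma_\theta)\theta_j:\ j\in\mathcal A,\ j<k,\ \varphi_j-\gamma_\varphi\theta_j<\varphi_k\}\Big). \tag{10}$$

By (4), *a pair $(\theta,\varphi)$ with $\theta<h_k$ and $\varphi<\varphi_k$ lies outside $\mathcal F_k$.*

**Lemma 3** *Let (RG) hold.*

*(i) For every $k$, we have $h_k>0$ and $h_k\ge\min\{1,\theta_k\}$.*

*(ii) For every $\epsilon>0$, there are $a,\bar\theta>0$ such that each iteration with $\theta_k\le\bar\theta$ and $D_k\ge\epsilon$ is an f-iteration with $\alpha_k\ge\tau_1ah_k$.*

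**Proof:** The bound $h_k\ge\min\{1,\theta_k\}$ follows from (5) and $\theta_k<\theta^{max}$. For positivity, it suffices to show that $\theta_j=0$ implies $j\notin\mathcal A$. If $\theta_j=0$, then $j\notin\mathcal R_{inc}$ and $n_j=0$. Also $t_j\ne0$, since otherwise (3) would make $x_j$ stationary. Thus $D_j>0$ by (7a), so every positive stepsize satisfies SC and exceeds $\alpha_j^{min}$. Iteration $j$ therefore cannot augment the filter.

For (ii), set

$$a:=\min\Big\{\tau,\ \frac{(1-\eta_\varphi)\epsilon}{C},\ \frac1{2C}\Big\}.$$

Since $s_\theta>1$, we can choose $0<\bar\theta\le\min\{1,\theta_{inc}\}$ with $\kappa_\theta\bar\theta^{\,s_\theta-1}<\tau_1a\epsilon^{s_\varphi}$. Let $\theta_k\le\bar\theta$ and $D_k\ge\epsilon$. Then $k\notin\mathcal R_{inc}$ and $\theta_k\le h_k\le1$.

Every $\alpha\in(0,ah_k]$ satisfies AC and FC. Indeed, $C\alpha\le(1-\eta_\varphi)D_k$ and $C\alpha\le h_k/2$, so (7b) and (7c) give

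$$\varphi(x_k+\alpha d_k)\le\varphi_k-\eta_\varphi\alpha D_k<\varphi_k,\qquad \theta(x_k+\alpha d_k)\le(1-\alpha)h_k+\tfrac12\alpha h_k<h_k.$$

Every $\alpha\ge\tau_1ah_k$ satisfies SC, and hence exceeds $\alpha_k^{min}$, because

$$\alpha D_k^{s_\varphi}\ge\tau_1a\epsilon^{s_\varphi}h_k>\kappa_\theta\bar\theta^{\,s_\theta-1}h_k\ge\kappa_\theta\theta_k^{s_\theta}.$$

Backtracking starts at $\alpha_k^{max}\ge\tau\ge ah_k$ and reduces the stepsize by factors in $[\tau_1,\tau_2]$. It cannot skip the interval $[\tau_1ah_k,\,ah_k]$, in which every stepsize is accepted, and it cannot call restoration before reaching that interval. The search therefore ends with some $\alpha_k\ge\tau_1ah_k$, and this stepsize satisfies SC. □

We can now prove [1, Theorem 2].

**Theorem 1** *Let (RG) and (B) hold for a run that does not stop at a stationary point and in which restoration always succeeds. Then*

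$$\lim_{k\to\infty}\theta_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}\Psi_k=0.$$

**Proof:** The first statement is Lemma 2. With (RG5), it shows that $k\notin\mathcal R_{inc}$ for all large $k$.

Suppose that $\liminf_k\Psi_k>0$. By (7a), there is an $\epsilon>0$ with $D_k\ge\epsilon$ for all large $k$. By Lemma 3 and AC, every iteration $k$ from some index $K$ onward is then an f-iteration with

$$\varphi_{k+1}\le\varphi_k-\eta_\varphi\tau_1a\epsilon\,h_k.$$

These iterations leave the filter unchanged and lower the objective, so (10) gives $h_k\ge h_K>0$. Hence $\varphi_k\to-\infty$, which contradicts (B). □

Several remarks are in order.

- **Condition (B) is necessary.** If $\theta_k\to0$, then (RG5) and (RG1) place all late iterates in $\Omega$, so (B) holds. It does not follow from the literal wording of (RG), however. Take $n=m=1$, $f(x)=-x$, and $c\equiv1$. Every $M_k$ is singular, and restoration may return $x_{k+1}=x_k+1$, which satisfies FC and SDC. Then (RG1)–(RG4) are vacuous and (RG5) holds with $\theta_{inc}=1/2$, but $\theta_k\equiv1$.

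- **Each line search is finite.** If $\theta_k>0$, then $\alpha_k^{min}>0$. If $\theta_k=0$, the proof of Lemma 3(i) shows that $D_k>0$, and part (ii) applies with $\epsilon=D_k$.

- **The measure $\Psi_k$ certifies stationarity.** By (3), $\|g_k+J_k^T\lambda_k^+\|=\|W_kd_k\|=O(\Psi_k+\theta_k)$. The residual of the optimality conditions of (1) thus tends to zero along a subsequence, with bounded multipliers. This requires no formula for $M_k^{-1}$.

- **Assumption (RG4) is not used.** It is in fact implied by (RG3), since $\|J_k^Ty\|=\|M_k(0,y)\|\ge\|y\|/\|M_k^{-1}\|$.

- **The stepsize rules enter through two properties only.** These are that $\alpha_k^{max}\le1$ is bounded away from zero and that SC implies $\alpha>\alpha_k^{min}$. If $\mathcal R_{inc}$ contains all restoration iterations, (RG5) makes the second property unnecessary for Theorem 1.

### 4.1 Alternative Curvature Test

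Chiang and Zavala also propose a test on the full step [1, Section 4.1]: for a constant $\alpha_d>0$,

$$d_k^TW_kd_k+\max\{-c_k^T\lambda_k^+,\,0\}\ge\alpha_d\|d_k\|^2. \tag{11}$$

The same proof covers this variant.

**Corollary 1** *Let the hypotheses of Theorem 1 hold with (11) in place of (6). Then $\theta_k\to0$ and $\liminf_k\|d_k\|=0$.*

**Proof:** Put $b_k:=-c_k^T\lambda_k^+$, so that $|b_k|=O(\theta_k)$. From (3) and (11),

$$D_k=d_k^TW_kd_k+b_k\ge\alpha_d\|d_k\|^2-|b_k|.$$

Thus (7a) holds with $\alpha_d$ and $\|d_k\|$ in place of $\alpha_t$ and $\Psi_k$. The curvature test enters the analysis only through (7a), and $d_k=t_k$ when $\theta_k=0$. The remaining arguments apply unchanged. □

## 5 Conclusions

We have given a direct proof of global convergence for the inertia-free filter line-search algorithm, under the assumptions of Chiang and Zavala with function values bounded at all iterates. Feasibility follows by examining the iterates whose violation is close to its limit superior. Stationarity along a subsequence follows from one stepsize bound in terms of the filter slack. The linear algebra enters only through Lemma 1 and the fact that the step is a descent direction at feasible nonstationary points, so the argument can be reused for other steps with these properties.
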